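\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\title{Causal inference beyond the surrogate network:\\ the exact cost of unseen ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on social platforms are often analyzed on a surrogate network, made of the pairs who interacted during a recent window. Ties that were silent in the window are missing, and the resulting bias for the total treatment effect (TTE) does not shrink with the number $n$ of users. We show that this bias can be removed without knowing the probability that any tie is missing. We assume bounded outcomes, bounded total influence, and independent pairs whose times since last interaction are unknown mixtures of exponentials. For each user, the influence-weighted sum of the means of these times is at most $H$, and the expected surrogate degree is at most $d$, where $d\ge2$. (1) Over all designs and estimators for one experiment, the minimax root mean squared error is $(1+o(1))\pi^2H/(4\log n)$. It is smaller by a factor of $\pi$ when full Poisson logs are available. This holds for additive outcomes when $d=n^{o(1)}$, and for nonlinear outcomes with third-order smoothness when $d=o(\log^{1/3}n)$. (2) An ordinary Bernoulli experiment attains this error. For additive outcomes, it suffices to run the pseudo inverse estimator on a surrogate network with explicit signed weights. (3) For bounded $d$, the TTE can still be estimated consistently when effects travel along chains of unseen ties and decay geometrically.
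\end{abstract}

\section{Introduction}

A platform runs an A/B test to learn what would happen if a feature were given to everyone instead of no one. This contrast is the total treatment effect (TTE). When users influence each other, most estimators of the TTE need to know who influences whom. A platform typically has only a log of recent interactions.

\citet{jiang} formalized this situation by means of a \emph{surrogate network}. Their motivating example keeps the pairs of WeChat users who interacted in the previous 28 days. They showed that the pseudo inverse estimator on a surrogate of degree $d$ has variance $O(d^2/n)$, even if the true network is dense. They also found two biases. The \emph{exogenous} bias comes from missing ties, and the \emph{endogenous} bias comes from nonlinear outcomes. Neither decreases as $n$ grows, so in a large enough experiment they account for the whole error. They left open how the surrogate should be built. Behind that question lies a more basic one: can the effect of ties that never appear in the log be recovered at all?

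We answer both questions by treating the surrogate as the outcome of a random interaction process. Each pair has its own unknown interaction rate, which may be related to its influence in any way. Let $H$ bound each user's influence-weighted sum of mean times since last interaction, measured in windows. Under the assumptions of Section~\ref{sec:setup}, we make three contributions. (1) We prove that the minimax root mean squared error for the TTE, over all designs and estimators, is
\begin{equation}\label{eq:main}
(1+o(1))\,\frac{\kappa\,\pi H}{4\log n},\qquad
\kappa=\begin{cases}\pi&\text{for general logs,}\\ 1&\text{for Poisson logs.}\end{cases}
\end{equation}
The formula holds for additive outcomes if $2\le d=n^{o(1)}$. It also holds for the nonlinear outcomes of \citet{jiang}, under their third-order smoothness condition, if $2\le d=o(\log^{1/3}n)$. In that range both biases vanish, and nonlinearity costs nothing to first order. Informally, one window of logs on $n$ users is worth order $\log n$ windows, and no more. (2) We give explicit estimators that come within any fixed factor $1+\epsilon$ of \eqref{eq:main} under Bernoulli randomization. For additive outcomes, the estimator is the pseudo inverse estimator on a surrogate whose edge weights are partly negative. No nonnegative weighting of a pair's log can remove the bias. (3) For bounded $d$, we prove consistency when influence propagates over many hops, as in the content-sharing model of \citet{jiang}.

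Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} states the model. Section~\ref{sec:estimator} constructs the estimators and bounds their bias and variance. Section~\ref{sec:inference} gives the lower bound, the minimax theorem and confidence intervals. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendix.

\section{Related works}\label{sec:related}

For a known network, the TTE can be estimated by Horvitz--Thompson weighting \citep{aronow} or, under low-order interactions, by the pseudo inverse estimator \citep{cortez23,eichhorn}. Optimal designs and minimax bounds for known networks are studied by \citet{kandiros24}, \citet{kandiros26} and \citet{karwa}. The network is not needed for additive or low-order outcomes if baseline outcomes or several rollout stages are observed \citep{yu,cortez22}. We consider a single measurement of the outcomes.

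The closest work is \citet{jiang}, from which we take the outcome model and the two kinds of bias. \citet{li} correct for noisy edges when the error probabilities are the same for all pairs, and they estimate these probabilities from three replicates of the network. \citet{weinstein} give an estimator that is unbiased if one of several candidate networks is correct. \citet{marray} corrects regression estimates of spillovers computed from sampled links. In our setting no observed network need be correct. The probability that a tie is missing differs from tie to tie, cannot be estimated for any one tie, and may depend on the size and sign of its effect.

The idea that a sample can be extrapolated by a logarithmic factor comes from the unseen species problem. Alternating weights go back to \citet{good} and \citet{efron}. The logarithmic gain is established by \citet{valiant}, \citet{orlitsky} and \citet{wu}. From \citet{wu} we take the strategy of pairing a Chebyshev-type estimator with a prior on its points of alternation. \citet{polyanskiy} use complex analysis for related problems. Degrading the data on purpose and extrapolating back is the principle of SIMEX \citep{cook}. Our extremal cosine function and interpolation by Blaschke products are classical tools of approximation theory \citep{achieser,walsh}.

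The causal problem requires several further steps. The effect of an observed tie is never seen separately, and a nonlinear outcome mixes the effects of seen and unseen ties. For general logs, interaction counts cannot be used, and this changes the constant. Finally, the lower bound must hold against an experimenter who chooses the treatments after reading the log.

\section{Setup}\label{sec:setup}

There are $n$ units with fixed potential outcomes $Y_i:\{0,1\}^n\to\mathbb R$. The estimand is
\[
\TTE=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=Y_i(\vec1)-Y_i(\vec0).
\]
Logarithms are natural, and $L=\log n$.

\subsection{Surrogate Network}

Take the length of the window as the unit of time. The \emph{log} of an unordered pair $\{i,j\}$ lists its interactions during the last unit of time before the experiment. Let $R_{ij}\in(0,\infty]$ be the time since the pair last interacted, so that the log is empty exactly when $R_{ij}>1$. The surrogate network $\mathcal G(t)$ has entries $G_{ij}(t)=\one\{R_{ij}\le t\}$ and $G_{ii}(t)=1$. It is observed only for $t\le1$. Write $G_{ij}=G_{ij}(1)$ and $\mathcal M_i=\{j:G_{ij}=1\}$.

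\begin{assumption}[Interaction log]\label{ass:log}
The interaction histories of distinct pairs are independent. For each pair there is a random variable $\Lambda_{ij}\in[0,\infty)$, with unknown law, such that
\[
u_{ij}(t):=P(R_{ij}>t)=E\,e^{-\Lambda_{ij}t},\qquad t\ge0 .
\]
For a known $d\ge2$ and all $i$, we have $\sum_{j\ne i}P(G_{ij}=1)\le d$.
\end{assumption}

We call this the model of \emph{general logs} and set $\kappa=\pi$ for it. In the submodel of \emph{Poisson logs}, each pair interacts as a Poisson process with an unknown nonrandom rate $\Lambda_{ij}$, and we set $\kappa=1$. General logs allow bursts of activity. For instance, they include all stationary renewal processes whose gaps are mixtures of exponentials with finite mean, such as gamma or Weibull gaps with shape at most one.

\subsection{Potential Outcomes}

Let $\partial_jY_i$ be the change in $Y_i$ when $z_j$ is switched from $0$ to $1$, and let $\partial_S=\prod_{j\in S}\partial_j$.

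\begin{assumption}[Smoothness of order $s$]\label{ass:out}
We have $|Y_i|\le\bar Y$. There is an unknown nonnegative matrix $W=(w_{ij})$, with all row and column sums at most $C_0$, such that
\[
|\partial_jY_i|\le w_{ij},\qquad |\partial_SY_i|\le C_0\prod_{j\in S}w_{ij}\quad\text{for }2\le|S|\le s .
\]
\end{assumption}

Up to a rescaling of $W$, order $2$ is Assumptions 1 and 2 of \citet{jiang}, and order $3$ adds their Assumption 5. The outcomes need not be polynomials of low degree, and $W$ may be dense. We call the outcomes \emph{additive} if they satisfy Assumption~\ref{ass:out} and $\partial_SY_i=0$ whenever $|S|\ge2$.

The expected influence missed by a window of length $T$ is at most
\[
\delta(T)=\max_i\sum_{j\ne i}w_{ij}P(R_{ij}>T).
\]
The quantity $\delta(1)$ plays the role of the gap $\delta$ in \citet{jiang}. We do not assume that it is small. We assume only that influential pairs interact eventually.

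\begin{assumption}[Recency of influential ties]\label{ass:rec}
For some $\alpha\in(0,1]$ and all $i$, we have $\sum_{j\ne i}w_{ij}E R_{ij}^\alpha\le H$, where $0\cdot\infty=0$.
\end{assumption}

\subsection{Design of Experiment}

Our estimators use the Bernoulli design. The $z_j$ are independent of each other and of the log, and $P(z_j=1)=p\in(0,1)$. Our lower bounds allow any distribution of $\vec z$ given the log. Expectations are over both the log and the treatments. For a model defined by Assumptions~\ref{ass:log}--\ref{ass:rec}, the minimax error is
\[
\mathcal E_n=\inf_{\text{design}}\ \inf_{\hat\tau}\ \sup\ \bigl\{E(\hat\tau-\TTE)^2\bigr\}^{1/2}.
\]
Here $\hat\tau$ is any function of the log, $\vec z$ and $(Y_i(\vec z))_{i\le n}$. The supremum is over all potential outcomes and interaction laws in the model. The positive constants $\bar Y,C_0,H,\alpha,p$ are fixed, while $d$ may grow with $n$. The letters $c,C$ denote positive constants that depend only on fixed parameters.

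\section{Estimator}\label{sec:estimator}

Let $D_j=z_j/p-(1-z_j)/(1-p)$. For a symmetric matrix $\Gamma$, the pseudo inverse estimator is
\[
\hat\tau(\Gamma)=\frac1n\sum_{i=1}^nY_i\sum_{j=1}^n\Gamma_{ij}D_j .
\]
\citet{jiang} take $\Gamma=\mathcal G(1)$. The effect of a tie is then counted with mean weight $1-Ee^{-\Lambda_{ij}}$, which is small for pairs who rarely interact. We want weights that vanish on empty logs and yet have mean close to one for as many rates as possible.

\begin{remark}[Negative weights are necessary]\label{rem:neg}
Let a weight be any nonnegative function of one pair's log that vanishes on the empty log. Let $g(\lambda)$ be its mean for a Poisson log of rate $\lambda$. On a log with $N\ge1$ interactions, the likelihood ratio of rate $1/2$ to rate $1/4$ is $2^Ne^{-1/4}>3/2$. Hence $g(1/2)\ge\frac32g(1/4)$, and one of these means differs from $1$ by at least $1/5$. So every such rule, including every choice of threshold or shorter window, has a bias of at least $20\%$ of the spillover in some population.
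\end{remark}

\begin{definition}\label{def:filter}
A \emph{filter} of strength $x\ge1$ and size $M$ is a real function $V$ of one pair's log with the following properties. It equals $1$ on the empty log, and $|V|\le M$. Under every law in the model, its value $V_{ij}$ on the pair $\{i,j\}$ has mean $b_{ij}=E\,b(\Lambda_{ij})$, where
\[
|b(\lambda)|\le\min\Bigl\{2,\frac{\pi}{4x\lambda}\Bigr\},\qquad |1-b(\lambda)|\le22x\lambda\qquad(\lambda\ge0).
\]
We set $V_{ii}=b_{ii}=0$ and call $\Gamma_{ij}=1-V_{ij}$ the \emph{signed surrogate network}.
\end{definition}

Our filters are built from the entire function
\begin{equation}\label{eq:beta}
\beta(v)=-\frac{\pi}{4v}\cos\sqrt{4v+\pi^2/4},\qquad\beta(0)=1,
\end{equation}
and from a family of short windows. For $y\ge2$, let $m=\lceil y\log y\rceil$ and, for $l=1,\dots,m$, define
\begin{equation}\label{eq:nodes}
t_l=\sech\frac{(l-\frac12)\pi}{y},\qquad B(t)=\prod_{k=1}^m\frac{t-t_k}{t+t_k},\qquad \gamma_l(t)=\frac{B(t)}{(t-t_l)B'(t_l)} .
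\end{equation}

\begin{lemma}[Filters]\label{lem:filter}
Fix $\epsilon\in(0,1]$. In either model of logs, for all sufficiently large $x$, there is a filter of strength $x$ and size $\exp\{(1+\epsilon)\kappa x/2\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

For Poisson logs, a pair with $k$ interactions gets $V=c_k(x)$, where
\begin{equation}\label{eq:ck}
e^{\lambda}\beta(x\lambda)=\sum_{k\ge0}c_k(x)\frac{\lambda^k}{k!}.
\end{equation}
With $x=8$, for example, an edge seen once has weight $\Gamma_{ij}\approx3.2$ and an edge seen twice has weight $\Gamma_{ij}\approx-1.0$. For general logs, $\Gamma$ is a signed combination of $\mathcal G(t_1),\dots,\mathcal G(t_m)$. Thus $\hat\tau(\Gamma)$ is a linear combination of ordinary pseudo inverse estimators on nested windows. In both cases $\Gamma$ is supported on the observed edges.

\subsection{Exogenous Bias}

Define
\[
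\Delta(x)=\max_i\sum_{j\ne i}w_{ij}\,E\min\Bigl\{2,\frac{\pi}{4x\Lambda_{ij}}\Bigr\}.
\]
We have $ER_{ij}=E\Lambda_{ij}^{-1}$ and $\frac12E\Lambda_{ij}^{-\alpha}\le ER_{ij}^\alpha\le E\Lambda_{ij}^{-\alpha}$. So Assumption~\ref{ass:rec} implies
\begin{equation}\label{eq:gaps}
\delta(T)\le HT^{-\alpha},\qquad\Delta(x)\le4Hx^{-\alpha},\qquad\text{and}\qquad\Delta(x)\le\frac{\pi H}{4x}\ \text{ if }\alpha=1 .
\end{equation}
Let $\tau_{\rm lin}=n^{-1}\sum_{i,j}E\,\partial_jY_i$. This is the derivative of the mean outcome with respect to $p$ \citep{hu}. It equals the TTE for additive outcomes.

\begin{theorem}[Signed surrogate network]\label{thm:lin}
Let Assumptions~\ref{ass:log} and~\ref{ass:out} hold with $s=1$. Let $\Gamma$ come from a filter of strength $x$ and size $M$. Then
\[
|E\hat\tau(\Gamma)-\tau_{\rm lin}|\le\Delta(x),\qquad \Var\hat\tau(\Gamma)\le C\,\frac{x^2d^2+M^2d}{n}.
\]
\end{theorem}
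\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

This trade-off is available without collecting more edges. By \eqref{eq:gaps}, the bias bound is of the same order as the bound on $\delta(x)$, the gap of a window $x$ times longer. The variance grows exponentially in $x$, so $x$ can be of order $\log n$.

\subsection{Endogenous Bias}

For nonlinear outcomes, $\tau_{\rm lin}$ differs from the TTE. We would like to apply Horvitz--Thompson weights to the ties of a long window $T$, and treat the remaining ties by a Taylor expansion. That window is not observed. We therefore compute the expansion on short windows and extrapolate it in the window length.

Let $\chi_j^1=z_j/p$ and $\chi_j^0=(1-z_j)/(1-p)$. Define the multilinear polynomial
\[
\Omega(u)=\prod_{j=1}^n\{u_j+(1-u_j)\chi_j^1\}-\prod_{j=1}^n\{u_j+(1-u_j)\chi_j^0\},
\]
and write $\partial_S\Omega$ for its mixed partial derivative in $(u_j)_{j\in S}$. Let $U_i(t)$ be the vector with entries $U_{ij}(t)=1-G_{ij}(t)$. Let $V^{(1)}$ be a filter of strength $x\ge2$ and size $M$. Let $V^{(2)}$ be a filter of strength $x/2$ and size $\sqrt M$. For $s\in\{1,2,3\}$ and $0<t\le1$, put
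\[
\hat\Psi(t)=\frac1n\sum_{i=1}^nY_i\sum_{S\subseteq\mathcal M_i,\ |S|<s}\partial_S\Omega(U_i(t))\prod_{j\in S}\bigl\{V^{(|S|)}_{ij}-U_{ij}(t)\bigr\}.
\]
The terms with $S=\emptyset$ form the Horvitz--Thompson estimator on $\mathcal G(t)$. For $y\ge144d$, our estimator is
\begin{equation}\label{eq:nonlin}
\hat\tau_s=\sum_{l=1}^m\gamma_l(T)\,\hat\Psi(t_l),\qquad T=\frac16\sqrt{y/d}.
\end{equation}

\begin{theorem}[Nonlinear outcomes]\label{thm:nonlin}
Under Assumptions~\ref{ass:log} and~\ref{ass:out} with $s\in\{1,2,3\}$,
\begin{align*}
|E\hat\tau_s-\TTE|&\le\Delta(x)+C\bigl\{\delta(T)^s+\Delta(x)\delta(T)+\Delta(x)^2+x^2e^{-\sqrt{yd}/2}\bigr\},\\
\Var\hat\tau_s&\le M^2e^{4y+Cd}/n .
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nonlin}.\end{proof}

The leading term $\Delta(x)$ has coefficient one, exactly as in Theorem~\ref{thm:lin}. Neither estimator uses $W$, $H$ or $\alpha$.

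\begin{remark}[The degree]\label{rem:degree}
For nonlinear outcomes and the Bernoulli design, consistency is impossible once $d\ge C\log n$ for a large $C$, even on a known network. Split the units into cliques of size about $C\log n$ with interaction rate one. Let $Y_i=\pm c\,(\bar z_i-p')_+^3$, where $p<p'<1$ and $\bar z_i$ is the treated share of the clique of $i$. All assumptions hold for small $c$. The two signs give opposite nonzero TTEs, but by Hoeffding's inequality all observed outcomes are zero with probability tending to one.
\end{remark}

\subsection{Propagation}

Influence can also pass between users who never interact, in which case Assumption~\ref{ass:rec} fails. Let $\mathcal M_i^r(t)$ be the ball of radius $r$ around $i$ in $\mathcal G(t)$, and define
\begin{gather*}
\delta_r(T)=\max_i\sum_jw_{ij}P\{j\notin\mathcal M_i^r(T)\},\\
\hat\Psi^r(t)=\frac1n\sum_iY_i\Bigl(\prod_{j\in\mathcal M_i^r(t)}\chi_j^1-\prod_{j\in\mathcal M_i^r(t)}\chi_j^0\Bigr).
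\end{gather*}

\begin{theorem}[Chains of unseen ties]\label{thm:prop}
Let Assumptions~\ref{ass:log} and~\ref{ass:out} hold with $s=1$. Fix $d$, $r\ge1$ and $T\ge2$, and take $y=L/8\ge2$. Then $\sum_l\gamma_l(T)\hat\Psi^r(t_l)$ estimates the TTE with root mean squared error at most
\[
\delta_r(T)+C_{d,r,T}\,n^{-1/(16T)} .
\]
Suppose also that $W\le C_0\sum_{k\ge0}\mathbf P^k$ entrywise. Here $\mathbf P$ is an unknown nonnegative matrix with zero diagonal, row sums at most a fixed $\rho<1$, and $\sum_{j\ne i}\mathbf P_{ij}ER_{ij}\le H$ for all $i$. Then the TTE can be estimated consistently, uniformly over this model.
\end{theorem}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

The condition on $W$ is the one produced by the content-sharing example of \citet{jiang}, where $\mathbf P$ holds the sharing probabilities.

\section{Inference}\label{sec:inference}

\subsection{Minimax Error}

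One might hope to do better by clustering on the surrogate, by treating the least active users, or by using a nonlinear estimator. The next theorem rules this out in the worst case.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider additive outcomes under Assumptions~\ref{ass:log}--\ref{ass:rec}, with any $d\ge2$ and either model of logs. Then $\liminf_n L^\alpha\mathcal E_n>0$. If $\alpha=1$, then
\[
\liminf_{n\to\infty}L\,\mathcal E_n\ge\kappa\pi H/4 .
\]
The bound with $\kappa=\pi$ also holds for Poisson interactions if only the networks $\mathcal G(t)$, $t\le1$, are stored.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The proof builds two random populations with opposite effects. The sign of a tie's effect oscillates with its interaction rate, so that the effects cancel among ties with any given nonempty log. Unseen ties do shift the outcomes of their recipients. This shift is masked by a small share of users who receive no influence and have an unknown common baseline.

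Combining the bounds gives our main result.

\begin{theorem}[Minimax error]\label{thm:main}
Let Assumptions~\ref{ass:log}--\ref{ass:rec} hold, with $\kappa=\pi$ for general logs and $\kappa=1$ for Poisson logs.
\begin{enumerate}
\item[(a)] Let $\alpha=1$. Suppose that the outcomes are additive and $d=n^{o(1)}$, or that $s=3$ and $d=o(\log^{1/3}n)$. Then
\[
\mathcal E_n=(1+o(1))\,\frac{\kappa\pi H}{4\log n}.
\]
\item[(b)] Suppose that the outcomes are additive and $d\le n^{1/2-c}$ for a fixed $c>0$, or that $s=2$ and $d=O(1)$. Then $\mathcal E_n=\Theta((\log n)^{-\alpha})$.
\item[(c)] If $s=1$ and $d=o(\log n)$, then $\mathcal E_n=O((d/\log n)^{\alpha/2})\to0$.
\end{enumerate}
All upper bounds hold under the Bernoulli design with any fixed $p\in(0,1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

By Remark~\ref{rem:degree}, the degree condition in (c) cannot be relaxed to $d=O(\log n)$ for the Bernoulli design.

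\subsection{Confidence Intervals}

With the tuning used in (a), the standard deviation is negligible compared with the worst-case bias. No variance estimator is therefore needed.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:main}(a), put $e_n=\kappa\pi H/(4\log n)$ and fix $\eta\in(0,1)$. With suitable tuning, the interval of half-length $(1+\eta)e_n$ around $\hat\tau(\Gamma)$ (additive case) or $\hat\tau_3$ (nonlinear case) covers the TTE with probability tending to one, uniformly over the model. Under any design, an interval of half-length at most $(1-\eta)e_n$ has worst-case coverage at most $1/2+o(1)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under our assumptions, the bias caused by a surrogate network is not permanent. Ties that were barely seen carry information about ties that were not seen, and a large experiment can use it. For additive outcomes, the best surrogate is a signed reweighting of the observed edges. In the ranges of Theorem~\ref{thm:main}(a), no change of design improves on the ordinary A/B test, even in the leading constant.

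The results have three limitations. First, they rely on independent pairs and on mixed exponential waiting times, so periodic behavior and ties formed during the experiment are not covered. Second, the nonlinear results need small degrees. We do not know the exact constant under second-order smoothness alone, or the optimal rate under propagation. Third, the constant in \eqref{eq:main} is asymptotic, and we have not evaluated the estimators on data. At a given sample size, the strength should be chosen from the finite-sample trade-off in Theorems~\ref{thm:lin} and~\ref{thm:nonlin}.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}\setcounter{lemma}{0}

\section{Proofs}

\subsection{Interpolation in the window length}

Use the notation of \eqref{eq:nodes}. Put $\sigma=2\sum_lt_l$ and $\mathcal If=\sum_lf(t_l)\gamma_l$. Let $\mathbb D_\varrho=\{t\in\mathbb C:\Re t\ge0,\ |t|\le\varrho\}$. Suppose that a contour $\mathcal C$ surrounds the nodes, and that $f$ is analytic inside $\mathcal C$ and continuous up to it. For $t\notin\mathcal C$ with $\Re t\ge0$, the residue theorem gives
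\begin{equation}\label{eq:res}
\frac{B(t)}{2\pi \mathrm i}\oint_{\mathcal C}\frac{f(\zeta)\,d\zeta}{B(\zeta)(\zeta-t)}=f(t)\one\{t\text{ inside }\mathcal C\}-\mathcal If(t).
\end{equation}
We have $|t+t_l|^2-|t-t_l|^2=4t_l\Re t$. Hence $|B|=1$ on the imaginary axis, $|1/B|\le1$ to its left, and
\begin{equation}\label{eq:B}
\exp\Bigl\{-\frac{\sigma\Re t}{(|t|-1)^2}\Bigr\}\le|B(t)|\le\exp\Bigl\{-\frac{\sigma\Re t}{(|t|+1)^2}\Bigr\}\qquad(\Re t\ge0,\ |t|>1).
\end{equation}

\begin{lemma}\label{lem:nodes}
Let $y\ge2$.
\begin{enumerate}
\item[(i)] We have $|\sigma-y|\le3$, and $|B'(t_l)|^{-1}\le2e^{\pi y/2}$ for all $l$.
\item[(ii)] For fixed $\epsilon\in(0,1)$, we have $\sup_{[\epsilon,1]}|B|\le e^{-\pi y/2+o(y)}$ as $y\to\infty$.
\item[(iii)] For $T\ge2$, we have $\sum_l|\gamma_l(T)|\le Ce^{2y}$. If $f$ is continuous on $\mathbb D_{2T}$ and analytic in its interior, then $|f(T)-\mathcal If(T)|\le4e^{-y/(2T)}\sup_{\mathbb D_{2T}}|f|$.
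\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\pi/y$ and $v_l=(l-\frac12)h$ for $l\in\mathbb Z$. By monotonicity, $\sigma$ differs from $(2/h)\int_0^{mh}\sech v\,dv$ by at most $2$. Extending the integral to infinity adds at most $4e^{-mh}/h\le1$ and gives the value $\pi/h=y$. This proves the first claim.

Next we use the identities
\[
\frac{\sech v-\sech v'}{\sech v+\sech v'}=\tanh\frac{v'+v}2\tanh\frac{v'-v}2,\qquad\int_0^\infty\log\coth\frac v2\,dv=\frac{\pi^2}4 .
\]
They give
\[
|B'(t_l)|^{-1}=2t_l\prod_{k\ne l}\coth\frac{|k-l|h}2\coth\frac{(k+l-1)h}2 .
\]
Each positive integer occurs at most twice among the numbers $|k-l|$ and $k+l-1$. So the right side is at most $2\prod_{k\ge1}\coth^2(kh/2)\le2e^{\pi^2/(2h)}$, which proves (i).

For (ii), write $t=\sech v$, where $v\ge0$ stays bounded. Then
\[
-\log|B(t)|=\sum_{l=1-m}^m\log\coth\frac{|v-v_l|}2 .
\]
For large $y$ there are at least $m/2$ of these points $v_l$ on each side of $v$, and the $k$th nearest on each side is within $kh$ of $v$. The sum is therefore at least $(2/h)\int_h^{mh/2}\log\coth(v'/2)\,dv'=\pi y/2-o(y)$.

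For (iii), part (i) gives $\sum_l|\gamma_l(T)|\le2me^{\pi y/2}\le Ce^{2y}$. On the boundary of $\mathbb D_{2T}$ we have $|B|\ge B(2T)$, and
\[
\log\frac{B(2T)}{B(T)}=2\sum_l\Bigl(\artanh\frac{t_l}T-\artanh\frac{t_l}{2T}\Bigr)\ge\frac{\sigma}{2T}\ge\frac{y}{2T}-\frac34 .
\]
This boundary has length $(4+2\pi)T$ and lies at distance $T$ from the point $T$. Now apply \eqref{eq:res}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}\label{app:filter}

\paragraph{Step 1: the function $\beta$.}
For $v\ge0$ and $a=\sqrt{4v+\pi^2/4}$,
\[
\beta(v)=\frac{\sin(a-\pi/2)}{a-\pi/2}\cdot\frac{\pi}{a+\pi/2}.
\]
Together with \eqref{eq:beta}, this gives $|\beta(v)|\le\min\{1,\pi/(4v)\}$. The even entire function $f(\zeta)=\beta(\zeta^2)$ has exponential type $2$ and is bounded by $1$ on $\mathbb R$. Any such function satisfies $|f(\zeta)|\le e^{2|\Im\zeta|}$ on $\mathbb C$ and, by Bernstein's inequality, $|f''|\le4$ on $\mathbb R$ \citep[Chapters 6 and 11]{boas}. In particular, $|1-\beta(v)|\le2v$ for $v\ge0$.

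\paragraph{Step 2: Poisson logs.}
We claim that
\begin{equation}\label{eq:cbound}
\sup_k|c_k(x)|\le C\sqrt x\,e^{x/2}\qquad(x\ge1).
\end{equation}
We have $c_0=1$. For $k\ge1$ and $\lambda=ke^{\mathrm i\phi}$, put $v=|\Im\sqrt\lambda|=\sqrt k\,|\sin(\phi/2)|$, so that $\Re\lambda=k-2v^2$. Cauchy's formula in \eqref{eq:ck}, Step 1 and the bound $k!\,e^kk^{-k}\le e\sqrt k$ give
\[
|c_k(x)|\le e\sqrt k\,e^{x/2}\,\frac1\pi\int_0^\pi\exp\{-2(v-\sqrt x/2)^2\}\,d\phi .
\]
This proves \eqref{eq:cbound} for $k\le x$. Let $k>x$. On $[0,2\pi/3]$ we have $dv/d\phi\ge\sqrt k/4$, and on $[2\pi/3,\pi]$ we have $v-\sqrt x/2\ge\sqrt k/3$. So the integral is $O(k^{-1/2})$, and \eqref{eq:cbound} follows.

If $N$ is Poisson with mean $\lambda$, then $Ec_N(x)=\beta(x\lambda)$. Hence $V=c_N(x)$ is the required filter for $\kappa=1$.

\paragraph{Step 3: general logs.}
Put $x_1=(1+\epsilon/4)x$ and $y=(1+\epsilon/2)x$. Fix $A\ge2$ so large that $e^{-4/A}(1+\epsilon/2)>1+\epsilon/4$. Let $\mathcal D$ be the closed disc with center $A^2+2A$ and radius $A^2+A$. For $f$ analytic on $\mathcal D$, define
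\[
\mathcal Lf=\sum_{k\ge0}c_k(x_1/A^2)\frac{(-A^2)^k}{k!}f^{(k)}(A^2+2A).
\]
By \eqref{eq:cbound} and Cauchy's estimates, $|\mathcal Lf|\le K\sup_{\mathcal D}|f|$, where $K=C\sqrt x\,e^{x_1/(2A^2)}$. For $f_\lambda(t)=e^{-\lambda t}$, equation \eqref{eq:ck} gives $\mathcal Lf_\lambda=e^{-2A\lambda}\beta(x_1\lambda)$.

On $\mathcal D$ we have $\Re t\ge A$ and $\Re(1/t)\ge1/(2A^2+4A)$. By \eqref{eq:B}, it follows that $|B|\le\exp\{-\sigma e^{-4/A}/(2A^2)\}$ on $\mathcal D$. By the choice of $A$,
\[
K\sup_{\mathcal D}|B|\le e^{-cx}\quad\text{for large }x .
\]
Apply \eqref{eq:res} on the boundary of $\mathbb D_y$, where $|f_\lambda|\le1$ and $|1/B|\le C$. This gives $|f_\lambda-\mathcal If_\lambda|\le Cy|B|$ on $\mathcal D$, uniformly in $\lambda\ge0$.

Set $a_l=\mathcal L\gamma_l\in\mathbb R$ and $b_0(\lambda)=\mathcal L\mathcal If_\lambda=\sum_la_le^{-\lambda t_l}$. By the last two bounds and Lemma~\ref{lem:nodes}(i), for large $x$ and a smaller $c$,
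\[
\sup_{\lambda\ge0}|b_0(\lambda)-e^{-2A\lambda}\beta(x_1\lambda)|\le e^{-cx},\qquad\sum_l|a_l|\le e^{\pi y/2}.
\]
Define $V_{ij}=\sum_la_l\one\{R_{ij}>t_l\}/b_0(0)$. It equals $1$ on the empty log, and $|V_{ij}|\le2e^{\pi y/2}\le e^{(1+\epsilon)\pi x/2}$. Its mean is $Eb(\Lambda_{ij})$, where $b=b_0/b_0(0)$ and $|b|\le2$.

For $\lambda\le y^6$, the slack between $x_1$ and $x$ absorbs the errors $e^{-cx}$, so $|b(\lambda)|\le\pi/(4x\lambda)$. For $\lambda>y^6$, we use $t_l\ge y^{-4}$ to get $|b(\lambda)|\le2\exp(\pi y/2-\lambda y^{-4})\le\pi/(4x\lambda)$.

Finally, the inequality of \citet{newman} states that a real combination $b$ of exponentials $e^{-\lambda t_l}$, with distinct $t_l\ge0$, satisfies $\sup|b'|\le11(\sum_lt_l)\sup|b|$ on $[0,\infty)$. Hence $|1-b(\lambda)|\le11\sigma\lambda\le22x\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:lin}

As in Lemma 1 of \citet{jiang}, conditioning on $z_j$ gives $E(Y_iD_j)=E\,\partial_jY_i$. Since $\Gamma$ is independent of $\vec z$, the bias is $-n^{-1}\sum_{i\ne j}b_{ij}E\,\partial_jY_i$. Its absolute value is at most $\Delta(x)$.

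Because $\min\{1,\lambda\}\le2(1-e^{-\lambda})$, Assumption~\ref{ass:log} and Definition~\ref{def:filter} give
\begin{equation}\label{eq:rows}
\sum_{j\ne i}E\min\{1,\Lambda_{ij}\}\le2d,\qquad\sum_{j\ne i}|1-b_{ij}|\le44xd .
\end{equation}
Also $\sum_jE\Gamma_{ij}^2\le1+(1+M)^2d$. Put $K=x^2d^2+M^2d$. The entries in a row of $\Gamma$ are independent, so $E(\Gamma v)_i^2\le CK\|v\|_\infty^2$ for every fixed vector $v$.

Switching $z_k$ from $0$ to $1$ changes $n\hat\tau(\Gamma)$ by
\[
\sum_i(\partial_kY_i)\,(\Gamma D|_{z_k=1})_i+\frac{(\Gamma Y|_{z_k=0})_k}{p(1-p)} .
\]
Fix $\vec z$ and average over the log. By Minkowski's inequality and $\sum_iw_{ik}\le C_0$, this change has second moment at most $CK$. The Efron--Stein inequality gives $E\Var(\hat\tau(\Gamma)\mid\text{log})\le CK/n$. The conditional mean is $n^{-1}\sum_{i,j}\Gamma_{ij}E\,\partial_jY_i$. Its variance is at most $4C_0^2n^{-2}\sum_{i<j}E\Gamma_{ij}^2\le CK/n$. \qed

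\subsection{Proof of Theorem \ref{thm:nonlin}}\label{app:nonlin}

\paragraph{Step 1: the mean on a short window.}
Let $\Phi_i(u)=E[Y_i\Omega(u)]$, a multilinear polynomial in $u$. If $\tilde Y_i$ is the multilinear extension of $Y_i$, then
\[
\Phi_i(u)=\tilde Y_i(\vec1-(1-p)u)-\tilde Y_i(pu).
\]
Thus $\Phi_i(0)=\tau_i$. On $[0,1]^n$ we have $|\partial_j\Phi_i|\le w_{ij}$, and $|\partial_S\Phi_i|\le C_0\prod_{j\in S}w_{ij}$ for $2\le|S|\le s$.

For $j\notin\mathcal M_i$, both filters and $U_{ij}(t)$ equal one. The sum defining $\hat\Psi(t)$ may therefore run over all $S$ with $|S|<s$. The polynomial $\partial_S\Phi_i$ does not involve the coordinates in $S$, and distinct pairs are independent. So $E\hat\Psi(t)=n^{-1}\sum_i\Psi_i(t)$ for $0<t\le1$, where
\[
\Psi_i(t)=\sum_{|S|<s}\partial_S\Phi_i(u_i(t))\prod_{j\in S}\{b_{ij}^{(|S|)}-u_{ij}(t)\}.
\]
Here $u_i(t)=(u_{ij}(t))_j$ and $u_{ii}=0$. This formula defines a function that is continuous on $\Re t\ge0$ and analytic on $\Re t>0$.

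\paragraph{Step 2: the value at $T$.}
If every $b_{ij}^{(|S|)}$ were zero, $\Psi_i(T)$ would be the Taylor polynomial of $\Phi_i$ of degree $s-1$ at $u_i(T)$, evaluated at $0$. That differs from $\tau_i$ by at most $C\delta(T)^s$.

Restoring the $b_{ij}^{(1)}$ changes the terms with $|S|=1$ by at most $\Delta(x)$ in total. Restoring the $b_{ij}^{(2)}$ changes the terms with $|S|=2$ by at most $C_0\Delta(x/2)\{\Delta(x/2)+\delta(T)\}$. Since $\Delta(x/2)\le2\Delta(x)$,
\[
|\Psi_i(T)-\tau_i|\le\Delta(x)+C\{\delta(T)^s+\Delta(x)\delta(T)+\Delta(x)^2\}.
\]

\paragraph{Step 3: extrapolation.}
For $\Re t\ge0$ we have $|1-e^{-\lambda t}|\le(2+|t|)\min\{1,\lambda\}$. By \eqref{eq:rows} and $T\ge2$,
\begin{equation}\label{eq:growth}
\sum_j|1-u_{ij}(t)|\le7dT\qquad(t\in\mathbb D_{2T}).
\end{equation}
For $a\in\{0,1\}$ and complex $u_j$, we have $E|1-\chi_j^a|\le2$ and $E|u_j+(1-u_j)\chi_j^a|\le1+2|1-u_j|$. Hence $|\partial_S\Phi_i(u_i(t))|\le8\bar Ye^{14dT}$ for $|S|\le2$ and $t\in\mathbb D_{2T}$.

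By \eqref{eq:rows} and \eqref{eq:growth}, $\sum_j|b_{ij}^{(k)}-u_{ij}(t)|\le CxdT$ for $k=1,2$. So $|\Psi_i|\le C(xdT)^2e^{14dT}$ on $\mathbb D_{2T}$. Now $dT=\sqrt{yd}/6$ and $y/(2T)=3\sqrt{yd}$. Lemma~\ref{lem:nodes}(iii) gives
\[
|\Psi_i(T)-\mathcal I\Psi_i(T)|\le Cx^2yd\,e^{-2\sqrt{yd}/3}\le Cx^2e^{-\sqrt{yd}/2}.
\]
Since $E\hat\tau_s=n^{-1}\sum_i\mathcal I\Psi_i(T)$, the bias bound follows.

\paragraph{Step 4: variance.}
Fix $t\le1$ and write $\hat\Psi(t)=n^{-1}\sum_iY_iA_i$. The weight $A_i$ depends only on the logs of pairs containing $i$ and on $(z_j)_{j\in\mathcal M_i}$. With $q=\min\{p,1-p\}$,
\[
|A_i|\le\bar A_i:=8M(2/q)^{|\mathcal M_i|}.
\]
Switching $z_k$ changes $n\hat\Psi(t)$ by at most $\sum_i(w_{ik}+2\bar YG_{ik})\bar A_i$. By Cauchy--Schwarz, the square of this is at most
\[
(C_0+2\bar Y|\mathcal M_k|)\sum_i(w_{ik}+2\bar YG_{ik})\bar A_i^2 .
\]
Both unconditionally and given $G_{ik}=1$, each of $|\mathcal M_i|$ and $|\mathcal M_k|$ is at most $2$ plus a sum of independent indicators with total mean at most $d$. Such a sum $N$ has $Ea^N\le e^{(a-1)d}$ for $a\ge1$. Another use of Cauchy--Schwarz shows that the expectation of the last display is at most $M^2e^{Cd}$. Efron--Stein gives $E\Var(\hat\Psi(t)\mid\text{log})\le M^2e^{Cd}/n$.

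The conditional mean is $n^{-1}\sum_ih_i$, where $|h_i|\le\bar Y\bar A_i$ and $h_i$ depends only on pairs containing $i$. Consider the Hoeffding decomposition with respect to the independent logs. A nonempty set of pairs has at most two common endpoints, so each nonconstant component appears in at most two of the $h_i$. Thus $\Var\sum_ih_i\le2\sum_i\Var h_i\le nM^2e^{Cd}$.

We conclude that $\Var\hat\Psi(t)\le M^2e^{Cd}/n$. Minkowski's inequality and Lemma~\ref{lem:nodes}(iii) finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:prop}}\label{app:prop}

Constants in this proof may depend on $d,r,T$.

\paragraph{A sum over trees.}
Give the pairs weights $a_e\ge0$, with total at most $A$ at each vertex. The sum of $\prod_{e\in\mathcal T}a_e$ over trees $\mathcal T$ of depth at most $k$ with a given root is at most $Z_k(A)$, where $Z_0=1$ and $Z_{k+1}=\exp(AZ_k)$. Indeed, by induction, the sum for depth $k+1$ and root $i$ is at most $\prod_j(1+a_{ij}Z_k)$.

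Explore $\mathcal M_i^r(t)$ by breadth-first search in a fixed order, querying only pairs that lead to undiscovered vertices. The whole search is determined by the tree $\mathcal T$ that it finds. This tree has probability $\prod_{e\in\mathcal T}(1-u_e(t))\prod_{e\in\mathcal Q(\mathcal T)}u_e(t)$, where $\mathcal Q(\mathcal T)$ is the set of pairs queried and found absent. In particular, for $t\le1$, $a\ge1$ and every radius $k$,
\begin{equation}\label{eq:balls}
Ea^{|\mathcal M_i^k(t)|}\le aZ_k(ad).
\end{equation}

\paragraph{Bias.}
Let $v(\mathcal T)$ be the indicator vector of the vertices outside $\mathcal T$. With $\Phi_i$ as in Appendix~\ref{app:nonlin}, $E\hat\Psi^r(t)$ is the average over $i$ of
\[
\Psi_i^r(t)=\sum_{\mathcal T}\Phi_i(v(\mathcal T))\prod_{e\in\mathcal T}(1-u_e(t))\prod_{e\in\mathcal Q(\mathcal T)}u_e(t).
\]
Since $|\partial_j\Phi_i|\le w_{ij}$, we have $|\Psi_i^r(T)-\tau_i|\le\delta_r(T)$. On $\mathbb D_{2T}$ we have $|u_e|\le1$, so \eqref{eq:growth} gives $|\Psi_i^r|\le2\bar YZ_r(7dT)$. By Lemma~\ref{lem:nodes}(iii), the bias is at most $\delta_r(T)+Cn^{-1/(16T)}$.

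\paragraph{Variance.}
Fix $t\le1$, and apply Efron--Stein to the $z_k$ and the edge indicators of $\mathcal G(t)$. Switching $z_k$ changes $n\hat\Psi^r(t)$ by at most
\[
\sum_iw_{ik}q^{-|\mathcal M_i^r(t)|}+2\bar Y|\mathcal M_k^r(t)|\,q^{-|\mathcal M_k^{2r}(t)|}.
\]
By \eqref{eq:balls}, this has bounded second moment.

Resampling $G_{jk}(t)$ alters it with probability at most $2P(G_{jk}=1)$. The change in $n\hat\Psi^r(t)$ is then at most $2\bar YNq^{-N}$, where $N$ counts the vertices within distance $2r$ of the set $\{j,k\}$. The variable $N$ does not depend on $G_{jk}(t)$, and it has bounded exponential moments by \eqref{eq:balls}. Summing over units and pairs gives $\Var\hat\Psi^r(t)\le C/n$. The estimator therefore has standard deviation at most $Ce^{2y}n^{-1/2}=Cn^{-1/4}$.

\paragraph{The sharing model.}
If $j\notin\mathcal M_i^r(T)$, then every walk of length $k\le r$ from $i$ to $j$ has a step outside $\mathcal G(T)$. Markov's inequality gives $\sum_{j\ne i}\mathbf P_{ij}P(R_{ij}>T)\le H/T$. A union bound over the steps of each walk yields
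\[
\delta_r(T)\le C_0\sum_{k=1}^rk\rho^{k-1}\frac HT+C_0\sum_{k>r}\rho^k\le\frac{C_0H}{T(1-\rho)^2}+\frac{C_0\rho^{r+1}}{1-\rho}.
\]
Letting $r$ and $T$ tend to infinity slowly enough gives uniform consistency. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\epsilon\in(0,1/4)$ with $\omega:=4\bar Y\epsilon\le C_0$. For general logs we use histories with a single interaction, at an exponentially distributed time before the experiment. Such a log carries the same information as the networks $\mathcal G(t)$, $t\le1$, of a Poisson process. This accounts for the last sentence of the theorem. Put
\[
\mathcal K=[0,1]\ \text{ for general logs},\qquad\mathcal K=\{t\in\mathbb C:|t-1|\le1+\epsilon/2\}\ \text{ for Poisson logs}.
\]

\paragraph{Step 1: two random populations.}
Let $\phi$ equal $1$ on the top fraction $\epsilon$ of $[-\bar Y,\bar Y]$, equal $-1$ on the bottom fraction $\epsilon$, and vanish in between. For $|\theta|\le1$, let $Q_\theta$ be the law on this interval with density $(1+\theta\phi)/(2\bar Y)$. Its mean is $(1-\epsilon)\omega\theta/2$. Its distribution function is within $\epsilon|\theta|$ of the uniform one, so the quantile functions satisfy
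\begin{equation}\label{eq:quant}
|Q_\theta^{-1}-Q_{-\theta}^{-1}|\le\omega|\theta|.
\end{equation}
Also $Q_\theta=\frac{1+\theta}2Q_1+\frac{1-\theta}2Q_{-1}$.

Let $\Pi$ be a measure on pairs $(\lambda,\theta)\in(0,\infty)\times[-1,1]$, with mass at most $1-2\epsilon$, supported where $\omega|\theta|\le H\lambda^\alpha$. Define
\[
F_\Pi(t)=\int\theta e^{-\lambda t}\,d\Pi .
\]
Form three groups $J_1,J_2,J_3$ of $\lfloor n/3\rfloor$ units, indexed cyclically. Leftover units have zero outcomes and no ties. Let $\varphi$ map each $J_a$ onto $J_{a+1}$, by three independent uniform bijections. Each unit in a group independently draws a type $(\lambda_i,\theta_i)$:
\begin{itemize}
\item with probability equal to the mass of $\Pi$, it draws its type from $\Pi$;
\item with probability $\epsilon$, it has $\theta_i=0$ and $\lambda_i$ exponential with mean $2/\epsilon$;
\item with the remaining probability, at least $\epsilon$, it is \emph{idle} and has $\lambda_i=\theta_i=0$.
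\end{itemize}
The pair $\{i,\varphi(i)\}$ has rate $\lambda_i$, and all other pairs have rate zero. Draw independent uniform variables $\xi_i\in(0,1)$ and $\nu_1,\nu_2,\nu_3\in[-1,1]$. Under the prior $P_\pm$, set
\[
Y_i(\vec z)=Q^{-1}_{\pm\theta_i(2z_{\varphi(i)}-1)}(\xi_i)\ \text{ if $i$ is not idle},\qquad Y_i(\vec z)=Q^{-1}_{\nu_a}(\xi_i)\ \text{ if $i\in J_a$ is idle}.
\]

Each outcome depends on at most one treatment, and each unit has at most two ties. By \eqref{eq:quant} we may take $w_{i\varphi(i)}=\omega|\theta_i|$ and all other weights zero. So every realization is additive and satisfies Assumptions~\ref{ass:log}--\ref{ass:rec} with $d=2$. The $\tau_i$ are independent and bounded. Under $P_\pm$, the TTE therefore has standard deviation $O(n^{-1/2})$ and mean $\pm\bar\tau$, where
\[
\bar\tau=(1+O(1/n))(1-\epsilon)\,\omega F_\Pi(0).
\]

\paragraph{Step 2: no design separates them.}
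We show that, for every design, the total variation distance between the laws of the data under $P_+$ and $P_-$ satisfies
\begin{equation}\label{eq:TV}
\TV\le C\Bigl(\sqrt n\,\sup_{\mathcal K}|F_\Pi'|+|F_\Pi(1)|+n^{-1/2}\Bigr).
\end{equation}
The log and $\vec z$ have the same joint law under both priors, so we condition on them. Let $O_i$ be the log of $\{i,\varphi(i)\}$, and call $i$ \emph{seen} if $O_i$ is nonempty. The full log reveals every $O_i$, and it reveals $\varphi(i)$ for seen $i$. Conditionally, the types are independent, each with its posterior law given $O_i$. The three bijections are uniform among the extensions of their revealed parts, independently of each other and of the types.

An observed outcome with law $Q_\theta$ can be generated by drawing a sign $X_i$ with mean $\theta$ and then drawing from $Q_{X_i}$. So it suffices to compare the laws of the signs. The signs of the seen units, and the three vectors of signs of unseen units in $J_1,J_2,J_3$, are conditionally independent.

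\emph{Seen units.} Their signs have means $\pm(2z_{\varphi(i)}-1)E(\theta_i\mid O_i)$. The squared Hellinger distance between signs with means $v$ and $-v$ is $2(1-\sqrt{1-v^2})\le2v^2$. By subadditivity and Jensen's inequality, seen units contribute at most $\sqrt{2nI}$ to $\TV$, where
\[
I=E\bigl[\one\{O_i\ne\emptyset\}\,E(\theta_i\mid O_i)^2\bigr].
\]
For general logs, $I=\int_0^1F_\Pi'(t)^2/g(t)\,dt$, where $g$ is the marginal density of the time since the interaction. Units of the second kind ensure that $g\ge c$ on $[0,1]$.

For Poisson logs the number of interactions is sufficient, and $I=\sum_{k\ge1}\{F_\Pi^{(k)}(1)/k!\}^2/g_k$, where $g_k$ is the marginal probability of $k$ interactions. Units of the second kind ensure that $g_k\ge c(1+\epsilon/2)^{-k}$. Cauchy's estimate gives $|F_\Pi^{(k)}(1)|/k!\le(1+\epsilon/2)^{1-k}\sup_{\mathcal K}|F_\Pi'|$. In both cases, $I\le C\sup_{\mathcal K}|F_\Pi'|^2$.

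\emph{Unseen units.} Their signs within $J_a$ are exchangeable under both priors. So it suffices to compare the laws of the number of plus signs. By convexity of total variation, we may now condition also on $\varphi$ and on the set of idle units.

Let $J_a$ contain $n_0$ idle units and $n_1$ other unseen units. Let $p_1$ be the probability that a unit is unseen and not idle. The signs of those $n_1$ units are independent, with means $\pm(2z_{\varphi(i)}-1)F_\Pi(1)/p_1$. Draw their numbers $N_\pm$ of plus signs independently under the two priors. Then
\[
E|N_+-N_-|\le n_1|F_\Pi(1)|/p_1+\sqrt n .
\]
Because $\nu_a$ is uniform, the idle units add an independent count that is uniform on $\{0,\dots,n_0\}$. The two totals are therefore within total variation distance $E|N_+-N_-|/(n_0+1)$. We have $En_1\le np_1$ and $P(n_0<\epsilon n/8)=O(1/n)$. Averaging proves \eqref{eq:TV}.

For any estimator, $E_+(\hat\tau-\bar\tau)^2+E_-(\hat\tau+\bar\tau)^2\ge2\bar\tau^2(1-\TV)$. By the triangle inequality in $L^2$, if the right side of \eqref{eq:TV} tends to zero, then
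\begin{equation}\label{eq:lecam}
\mathcal E_n\ge(1-o(1))\,|\bar\tau|-O(n^{-1/2}).
\end{equation}

\paragraph{Step 3: an oscillating measure.}
For $\Re t>0$, Jacobi's transformation formula states that
\[
\Theta(t):=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2t/(4x)}=\sqrt{\frac{4x}{\pi t}}\sum_{k\in\mathbb Z}e^{-(2k+1)^2x/t}.
\]
Hence, as $x\to\infty$, uniformly on compact subsets of $\Re t>0$,
\begin{equation}\label{eq:theta}
|\Theta(t)|+|\Theta'(t)|\le Cx^{3/2}e^{-x\Re(1/t)} .
\end{equation}
For $k\ge1$ define
\[
\ell_k=\frac{\pi^2}{4x}\Bigl(k^2-\frac14\Bigr),\qquad\mu_k=\frac{(-1)^{k+1}k^2}{x(k^2-1/4)},\qquad F_0(t)=\sum_{k\ge1}\mu_ke^{-\ell_kt}.
\]
Partial fractions give $\sum_kk^2/(4k^2-1)^2=\pi^2/64$, so that $\sum_k|\mu_k|/\ell_k=1$. Directly from the definitions,
\begin{gather*}
F_0'(t)=-\frac{e^{\pi^2t/(16x)}}{2x}\,\Theta'(t),\\
xF_0(t)=e^{\pi^2t/(16x)}\,\frac{1-\Theta(t)}2+\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}e^{-\ell_kt}.
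\end{gather*}
Thus $F_0'$ obeys the bound in \eqref{eq:theta}. For fixed $a>0$, dominated convergence gives $xF_0(a)\to\frac12+\frac{\pi-2}4=\frac\pi4$. Let $\mu^{(a)}$ be the signed measure with mass $\mu_ke^{-a\ell_k}$ at $\ell_k$. Its Laplace transform is $F_0(t+a)$, and its total variation is $O(x^{-1/2})$.

We claim that for large $x$ there is a signed measure $\mu$ on $(0,\infty)$, with Laplace transform $F$, such that
\begin{equation}\label{eq:mu}
\begin{gathered}
\int\frac{d|\mu|}\lambda\le1,\qquad\int d|\mu|\to0,\\
xF(0)\to(1-2\epsilon)\frac\pi4,\qquad\sup_{\mathcal K}|F'|\le e^{-(1-2\epsilon)\kappa x/2}.
\end{gathered}
\end{equation}
For Poisson logs take $\mu=(1-2\epsilon)\mu^{(\epsilon)}$. The last property holds because $\Re\{1/(t+\epsilon)\}\ge1/(2+2\epsilon)$ on $\mathcal K$.

\paragraph{Step 4: the measure for general logs.}
We add an exponentially small correction that makes the derivative of the transform vanish at the nodes \eqref{eq:nodes}, with $y=(1-\epsilon)x$. Let $f(\zeta)=e^\zeta F_0'(\zeta+2)$. Let $\mathcal C_\varrho$ be the boundary of $\{|\zeta|\le\varrho,\ \Re\zeta\ge-1\}$. Fix $\varrho\ge3$ with $(1-\epsilon/2)(\varrho+2)^2\le(\varrho-1)^2$.

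By \eqref{eq:theta}, $|f|\le e^{-cx}$ on and inside $\mathcal C_{\varrho+2}$ for large $x$. Where $\Re\zeta\le0$, the same bound holds for $|f/B|$. On the part of $\mathcal C_\varrho$ with $\Re\zeta\ge0$, inequalities \eqref{eq:B} and \eqref{eq:theta} give
\[
\Bigl|\frac{f(\zeta)}{B(\zeta)}\Bigr|\le Cx^{3/2}\exp\Bigl\{-\frac{x(\Re\zeta+2)}{(\varrho+2)^2}+\frac{\sigma\Re\zeta}{(\varrho-1)^2}\Bigr\}\le e^{-cx},
\]
since $\sigma\le(1-\epsilon/2)x$. The same argument applies to $\mathcal C_{\varrho+2}$. So $|f/B|\le e^{-cx}$ on both contours.

Each point of the imaginary axis is at distance at least $1$ from one of the two contours. Hence \eqref{eq:res} yields, for large $x$,
\[
|\mathcal If(t)|\le\frac{Ce^{-cx}}{1+|t|}\quad(\Re t=0),\qquad|f(t)-\mathcal If(t)|\le|B(t)|\quad(0\le t\le1).
\]
The real rational function $\mathcal If$ vanishes at infinity and has poles only at the points $-t_l$. It is therefore the Laplace transform of a real exponential sum $\psi$. Plancherel's theorem gives $\|\psi\|_{L^2(0,\infty)}\le Ce^{-cx}$. Define
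\[
\tilde\mu(d\lambda)=\mu^{(2)}(d\lambda)+\lambda^{-1}\psi(\lambda-1)\one\{\lambda>1\}\,d\lambda .
\]
By Cauchy--Schwarz, the second term has total variation at most $Ce^{-cx}$. The Laplace transform $\tilde F$ of $\tilde\mu$ satisfies $\tilde F'(t)=e^{-t}\{f(t)-\mathcal If(t)\}$ for $t>0$. By Lemma~\ref{lem:nodes}(ii), $|\tilde F'|\le e^{-\pi y/2+o(y)}$ on $[\epsilon,1]$.

Finally, let $\mu$ be the image of $(1-2\epsilon)e^{-\epsilon\lambda}\tilde\mu(d\lambda)$ under $\lambda\mapsto(1-\epsilon)\lambda$. Then
\[
F(t)=(1-2\epsilon)\tilde F(\epsilon+(1-\epsilon)t),\qquad\int\frac{d|\mu|}{\lambda}\le\frac{1-2\epsilon}{1-\epsilon}(1+o(1)),
\]
and $\tilde F(\epsilon)=F_0(2+\epsilon)+O(e^{-cx})$. All of \eqref{eq:mu} follows, with $\kappa=\pi$.

\paragraph{Step 5: the constant for $\alpha=1$.}
Take $x=L/\{\kappa(1-3\epsilon)\}$. Let $\theta(\lambda)$ have the sign of $\mu$ at $\lambda$ and absolute value $\min\{1,H\lambda/\omega\}$. Let $\Pi$ be carried by the pairs $(\lambda,\theta(\lambda))$, with
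\[
\Pi(d\lambda)=(1-3\epsilon)\frac{H}{\omega|\theta(\lambda)|}\,|\mu|(d\lambda).
\]
Its mass is at most $(1-3\epsilon)\int(\lambda^{-1}+H/\omega)\,d|\mu|\le1-2\epsilon$ for large $n$. Moreover $F_\Pi=(1-3\epsilon)(H/\omega)F$. By \eqref{eq:mu}, $\sqrt n\sup_{\mathcal K}|F_\Pi'|\to0$ and $F_\Pi(1)\to0$. So the right side of \eqref{eq:TV} tends to zero, and
\[
L\bar\tau\to(1-\epsilon)(1-2\epsilon)(1-3\epsilon)^2\,\frac{\kappa\pi H}4 .
\]
Apply \eqref{eq:lecam} and let $\epsilon\to0$.

\paragraph{Step 6: the rate for general $\alpha$.}
It suffices to treat Poisson logs, which form the smaller model. Take $x=2L$, put $\ell_k'=\pi^2(k^2+1)/(4x)$ for $k\in\mathbb Z$, and let $\vartheta=H(\ell_0')^\alpha/\omega$. For each $k\in\mathbb Z$, let $\Pi$ place mass $e^{-\epsilon\ell_k'}/\{8(k^2+1)\}$ at $(\ell_k',(-1)^k\vartheta)$. The total mass is below $1/2$, and
\[
F_\Pi'(t)=-\frac{\pi^2\vartheta}{32x}\,e^{-\ell_0'(t+\epsilon)}\,\Theta(t+\epsilon).
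\]
By \eqref{eq:theta}, $\sqrt n\sup_{\mathcal K}|F_\Pi'|\to0$. Also $|F_\Pi(1)|\le\vartheta\to0$. Finally,
\[
\frac{F_\Pi(0)}{\vartheta}\to\frac18\sum_{k\in\mathbb Z}\frac{(-1)^k}{k^2+1}=\frac{\pi}{8\sinh\pi}>0 .
\]
Hence \eqref{eq:lecam} gives $\mathcal E_n\ge cL^{-\alpha}$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:ci}}\label{app:main}

Each model in Theorem~\ref{thm:main} contains the additive model with $d=2$. The lower bounds therefore follow from Theorem~\ref{thm:lower}. For the upper bounds we use Lemma~\ref{lem:filter} and \eqref{eq:gaps}.

\paragraph{Additive outcomes.}
For (a), fix a small $\epsilon$ and take $x=(1-2\epsilon)L/\kappa$, so that $M^2\le n^{1-\epsilon}$. By Theorem~\ref{thm:lin}, the bias is at most $\pi H/(4x)$ and the variance is at most $n^{-\epsilon+o(1)}$. Let $\epsilon\to0$.

For (b), take $\epsilon=1$ and $x=L/(4\pi)$, so that $M^2\le\sqrt n$. The bias is $O(L^{-\alpha})$ and the variance is $O(n^{-c})$.

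\paragraph{Nonlinear outcomes.}
Fix $\epsilon\in(0,1/6)$, and take $x=(1-6\epsilon)L/\kappa$ and $y=\epsilon L$. Lemma~\ref{lem:filter} supplies both filters, with $M=e^{(1+\epsilon)\kappa x/2}$, so that $M^2\le n^{1-5\epsilon}$. In all three parts $d=o(L)$, so $y\ge144d$ for large $n$. Theorem~\ref{thm:nonlin} gives a variance of at most $n^{-\epsilon+o(1)}$ and a bias of at most
\[
(1+o(1))\Delta(x)+C(d/L)^{s\alpha/2}+o(1/L).
\]
In (a) the middle term is $o(1/L)$, and we let $\epsilon\to0$. In (b) it is $O(L^{-\alpha})$. In (c) it dominates. \qed

\paragraph{Confidence intervals.}
Choose $\epsilon$ above so that the bias is eventually at most $(1+\eta/2)e_n$. The standard deviation is $o(e_n)$, so Chebyshev's inequality gives the first claim.

For the second claim, take the priors of Step 5 in Appendix~\ref{app:lower}, with $\epsilon$ so small that $\bar\tau\ge(1-\eta/2)e_n$ eventually. Outside an event of probability $o(1)$, an interval of half-length at most $(1-\eta)e_n$ that covers the TTE has a positive midpoint under $P_+$ and a negative midpoint under $P_-$. The two coverage probabilities therefore sum to at most $1+\TV+o(1)=1+o(1)$. \qed

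\end{document}
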